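# Guided Adjusted Minimax Learning with Source Mixing: The Efficiency Bound of Group Distributionally Robust Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

Group distributionally robust optimization (DRO) trains a model to minimize the largest of $L$ group risks. Its worst-case rates are well studied, but they do not tell us how small the excess risk can be on a given problem, or whether the standard estimator is optimal there. We answer both questions when the solution is identifiable and mixtures of the groups can be learned at a fast rate. With $n$ observations, the local minimax excess risk is $(W+o(1))/\sqrt n$, where $W$ is an optimal transport value between the sampling noise and the least favorable mixture. We obtain the exact constant both for fixed sample sizes and for adaptive sampling, where it is within a factor of two of an explicit $\ell_{2/3}$ quasi-norm. The Guided Adjusted Minimax Estimator (GAME) attains the bound with black-box learners. Empirical group DRO generally does not, and can lose an arbitrarily large factor with only two groups.

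*Keywords:* Group Robustness; Local Asymptotic Minimaxity; Maximin Effects; Multi-Distribution Learning; Optimal Transport

## 1 Introduction

A model that is accurate on average may fail on one hospital, ancestry or demographic group. Group DRO addresses this by minimizing the risk of the worst group. The same objective appears as maximin regression (Meinshausen and Bühlmann, 2015), agnostic federated learning (Mohri et al., 2019) and multi-distribution learning (Haghtalab et al., 2022). Its standard implementation, *empirical group DRO*, minimizes the largest empirical risk.

The theory of its excess risk mostly concerns the hardest problem in a class. For VC dimension $d$, about $(d+L)/\epsilon^2$ adaptively drawn observations are necessary and sufficient for excess risk $\epsilon$ (Peng, 2024; Zhang et al., 2024). Nguyen et al. (2024) improve the dependence on $L$ when only a few groups have nearly maximal risk. In practice, Sagawa et al. (2020) found that it helps to add $C/\sqrt{n_l}$ to the empirical risk of a group of size $n_l$, with $C$ chosen by tuning. These works leave a basic problem open: *on a given instance, what is the smallest attainable excess risk, and which adjustment and which allocation of samples attain it?*

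Our approach comes from the guided adversarial robust transfer (GART) method of Xiong, Guo and Cai (2023). GART identifies a robust model with a mixture of sources. It uses a separate labeled sample to shrink the simplex of mixture weights to a sublevel set, and hedges only over that set. Its purpose is prediction on a target population. In group DRO no target is observed, but the least favorable mixture can take its place. We locate this mixture with a pilot sample and choose group adjustments that are minimax over the weights that remain plausible.

A separate literature studies local optimality in stochastic optimization. In regular problems, empirical minimization estimates the minimizer efficiently (Duchi and Ruan, 2021), and common modifications cannot improve its asymptotic excess risk (Lam, 2021). Jiang and Pananjady (2026) and Yang and Yuan (2026) study the limits of sample averaging in other stochastic programs. For group DRO, Guo (2024), Wang et al. (2023) and Guo et al. (2025) give rates and inference for the robust model itself. To our knowledge, no efficiency bound for the excess worst-group risk is available.

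### 1.1 Our results and contributions

Let $\gamma^*$ be the least favorable mixture, assumed unique. Let $\sigma_l$ be the standard deviation in group $l$ of the loss of the optimal model, and let $\rho_l$ be the fraction of the sample drawn from that group. We prove that the local minimax excess risk is asymptotic to $W/\sqrt n$, where

$$W=\max_{J\sim\gamma^*}\mathbf E\left[\frac{\sigma_J}{\sqrt{\rho_J}}\,\xi_J\right],\qquad \xi\sim N(0,I_L).$$

The maximum is over all couplings of $\xi$ with an index $J$ of law $\gamma^*$. The complexity of the model class does not appear. The result has three consequences.

First, it determines the optimal sample complexity on each instance at high accuracy. No adaptive sampling scheme beats the best fixed allocation, and GAME finds that allocation from the data. The resulting sample size is

$$n\sim\frac{a}{\epsilon^2}\Big[\sum_{l=1}^L\{\sigma_l\,I(\gamma_l^*)\}^{2/3}\Big]^3,\qquad \tfrac14\le a\le1,$$

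where $I(p)=I(1-p)\asymp p\sqrt{\log(1/p)}$ for $p\le1/2$, and $a$ is determined by $W$. A group with small weight is cheap to protect even when its risk equals the maximum.

Second, empirical group DRO is generally inefficient. With two groups and $\gamma^*=(0.05,0.95)$, it needs about 15 times as many observations as GAME. The optimal adjustment makes each group $l$ end up as the worst group with probability $\gamma_l^*$.

Third, maximin regression admits excess risk $W/\sqrt n$ whenever the source regressions are learned with error $o(n^{-1/4})$.

Several ingredients are known. Robust solutions are built from approximate best responses in Chen et al. (2017). Additive corrections under asymmetric or nonsmooth criteria appear in Hirano and Porter (2009) and Song (2014). The duality in Theorem 1(a) is familiar from discrete choice (Chiong et al., 2016), and our lower bound follows the Hájek–Le Cam method. Our contributions are the efficiency bound, its extension to adaptive sampling, and an estimator that attains it.

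### 1.2 Notations

We write $\Delta_L$ for the probability simplex and $C$ for a universal constant that may change between lines. Products, quotients and roots of vectors are coordinatewise, and $\gamma^\top x$ is the inner product. We write $Pg=\int g\,dP$, and $\mathrm{sd}_P(g)$ for the standard deviation. Throughout, $\xi\sim N(0,I_L)$. With $\phi$ and $\Phi$ the standard normal density and distribution function, $I(p)=\phi(\Phi^{-1}(p))$. This function is concave, and $I(0)=I(1)=0$.

## 2 GAME: model definition and identification

Group $l$ has distribution $P_l$ and loss $\ell_l(f,\cdot)$, for $f$ in a class $\mathcal F$. As is usual in multi-distribution learning, a *model* $\mu$ is a finitely supported distribution on $\mathcal F$, with loss $\ell_l(\mu,\cdot)=\sum_f\mu(f)\ell_l(f,\cdot)$. If the class and the losses are convex, replacing $\mu$ by its mean gives a deterministic predictor with no larger risk. Define

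$$R_l(\mu)=P_l\,\ell_l(\mu,\cdot),\qquad V=\inf_\mu\max_lR_l(\mu),\qquad \mathcal E(\mu)=\max_lR_l(\mu)-V.$$

A superscript $Q$ denotes the same quantities for another tuple $Q=(Q_1,\dots,Q_L)$.

### 2.1 Uncertainty set of nearly least favorable mixtures

Let $D(\gamma)=\inf_f\gamma^\top R(f)$ be the best risk on the source mixture with weights $\gamma$. It is concave and continuous. The minimax theorem, applied to the closed convex hull of the risk vectors, gives

$$\inf_\mu\max_l\{R_l(\mu)+x_l\}=\max_{\gamma\in\Delta_L}\{D(\gamma)+\gamma^\top x\},\qquad x\in\mathbb R^L.\tag{1}$$

In particular $V=\max_\gamma D(\gamma)$. Define

$$\mathcal S(\tau)=\{\gamma\in\Delta_L:D(\gamma)\ge V-\tau\}.$$

These compact convex sets decrease to the set $\mathcal S(0)$ of least favorable mixtures. If the entries of $x$ lie in an interval of length $\tau$, then every maximizer in (1) lies in $\mathcal S(\tau)$, and every minimizer has excess risk at most $\tau$.

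### 2.2 GAME definition

Suppose that we minimize $\max_l\{R_l(\mu)+x_l\}$ and that a set $\mathcal S$ contains a maximizer in (1). The solution satisfies $R_l(\mu)+x_l\le V+\max_{\gamma\in\mathcal S}\gamma^\top x$ for every $l$. Its excess risk is therefore at most

$$\Psi_{\mathcal S}(x)=\max_{\gamma\in\mathcal S}\gamma^\top x-\min_lx_l .$$

This function is nonnegative, convex and $2$-Lipschitz in $\|\cdot\|_\infty$. It does not change when a constant is added to every coordinate.

In our estimator, $x$ will be an adjustment $c$ plus sampling noise with standard deviations $s$. We choose $c$ to minimize the expected bound, and define

$$W(\mathcal S;s)=\inf_{c\in\mathbb R^L}\mathbf E\,\Psi_{\mathcal S}(c+s\xi),\qquad W_*(\mathcal S;\sigma)=\inf_{\rho\in\Delta_L,\ \rho>0}W(\mathcal S;\sigma/\sqrt\rho).\tag{2}$$

We write $\gamma$ for the singleton $\{\gamma\}$. As a function of $s$, $W$ is Lipschitz and positively homogeneous. By Jensen's inequality it is nondecreasing in each coordinate.

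### 2.3 GAME identification

For $\gamma\in\Delta_L$ with support $A$, let

$$w_\gamma(c)=\gamma^\top c-\mathbf E\min_{l\in A}(c_l+s_l\xi_l).$$

**Theorem 1.** *Let $s\in(0,\infty)^L$ and $\gamma\in\Delta_L$.*

*(a) We have $W(\gamma;s)=\min_cw_\gamma(c)=\max_{J\sim\gamma}\mathbf E\,s_J\xi_J$. A vector $c$ minimizes $w_\gamma$ if and only if*

$$\mathbf P\Big\{l=\arg\min_{j\in A}(c_j+s_j\xi_j)\Big\}=\gamma_l\quad\text{for all }l\in A.\tag{3}$$

*(b) We have $\frac12\sum_ls_lI(\gamma_l)\le W(\gamma;s)\le\sum_ls_lI(\gamma_l)$. Hence $W_*(\gamma;s)$ lies between $1/2$ and $1$ times $[\sum_l\{s_lI(\gamma_l)\}^{2/3}]^{3/2}$.*

*(c) For compact convex $\mathcal S\subset\Delta_L$, we have $W(\mathcal S;s)\le2\max_{\gamma\in\mathcal S}W(\gamma;s)$.*

Among the groups in $A$, the one whose adjusted risk is most understated ends up with the largest true risk. Condition (3) asks that this happen to each group with probability equal to its weight.

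## 3 Estimation of the GAME model

We have a budget of $n$ observations. In the *fixed design*, group $l$ supplies $n_l$ of them, with $n_l/n\to\rho_l>0$. Under *adaptive sampling*, the learner chooses the group of each new observation using all earlier ones. GAME uses three disjoint samples. The first two have $m$ observations per group.

### 3.1 Construction of $\widehat{\mathcal S}(\tau)$

From the first sample we fit a list $\widehat{\mathcal F}\subset\mathcal F$ of at most $K$ predictors. Its quality is measured by

$$\varepsilon=\max_{\gamma\in\Delta_L}\Big\{\min_{f\in\widehat{\mathcal F}}\gamma^\top R(f)-D(\gamma)\Big\}.\tag{4}$$

The default is to run any learner on each source mixture whose weights are multiples of $1/n$. Then $K\le(n+1)^L$, and $\varepsilon$ is at most $2L/n$ plus the largest excess risk of the learner on these mixtures. Put

$$t=2L\log(2nK),\qquad u=\sqrt{t/m}.$$

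Let $\widetilde R$ be the empirical risks on the second, or *pilot*, sample, and let $\widetilde D(\gamma)=\min_{f\in\widehat{\mathcal F}}\gamma^\top\widetilde R(f)$. The guided uncertainty set, with tolerance $\tau=5u$, is

$$\widehat{\mathcal S}=\big\{\gamma\in\Delta_L:\widetilde D(\gamma)\ge\max\widetilde D-5u\big\}.\tag{5}$$

Let $\widetilde\mu$ minimize $\max_l\widetilde R_l(\mu)$ over models on $\widehat{\mathcal F}$. Let $\widehat\sigma_l$ be the standard deviation of $\ell_l(\widetilde\mu,\cdot)$ under the empirical pilot distribution of group $l$.

### 3.2 Choice of the adjustment and the allocation

Let $\mathcal A$ be the set of permitted sizes $N=(N_1,\dots,N_L)$ of the third sample. In the fixed design its only element is $N_l=n_l-2m$. Under adaptive sampling it contains every integer vector with $N_l\ge m$ and $\sum_lN_l\le n-2Lm$. Choose

$$(\widehat c,\widehat N)\in\arg\min_{c\in[0,u]^L,\ N\in\mathcal A}\ \mathbf E_\xi\,\Psi_{\widehat{\mathcal S}}\big(c+\widehat\sigma\xi/\sqrt N\big).\tag{6}$$

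With $\widehat R$ the empirical risks on a third sample of sizes $\widehat N$, the GAME estimator is

$$\widehat\mu\in\arg\min_{\mu\text{ on }\widehat{\mathcal F}}\ \max_l\{\widehat R_l(\mu)+\widehat c_l\}.\tag{7}$$

The problems defining $\widetilde\mu$ and $\widehat\mu$ are linear programs. We take vertex solutions, which have at most $L$ support points.

## 4 Theoretical analysis

### 4.1 Model assumptions

**Assumption 1.** The losses take values in $[0,1]$.

**Assumption 2.** There are functions $\ell_l^*$ with values in $[0,1]$, and constants $B\ge1$ and $\kappa\in(0,1]$, such that for every model $\mu$ and every $l$,

$$\mathrm{Var}_{P_l}\{\ell_l(\mu,\cdot)-\ell_l^*\}\le B\,\mathcal E(\mu)^\kappa .$$

We write $\sigma_l=\mathrm{sd}_{P_l}(\ell_l^*)$.

**Assumption 3.** As $n\to\infty$ with $P$ and $L$ fixed, we have $n/\log n\le m=o(n)$, $\log K=O(\log n)$ and $\mathbf E_P\,\varepsilon^2=o(1/n)$.

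Assumption 2 is a Bernstein condition: nearly optimal models have nearly the same loss. Assumption 3 holds for any learner whose root mean square error $\varepsilon$ is $o(m^{-1/2})$, provided that $m/n\to0$ slowly enough. We require neither smoothness, nor strict complementarity, nor any similarity between groups. Here are two examples, and Section 5 gives a third.

*Finite classes.* Suppose that $\mathcal F$ is finite and the optimal model $\mu^*$ is unique. Hoffman's (1952) error bound gives $\|\mu-\mu^*\|_1\le C_P\,\mathcal E(\mu)$ for a constant $C_P$. Thus Assumption 2 holds with $\ell^*_l=\ell_l(\mu^*,\cdot)$. Taking $\widehat{\mathcal F}=\mathcal F$ gives $\varepsilon=0$.

*Strongly convex problems.* Suppose that $\mathcal F\subset\mathbb R^d$ is compact and convex, the losses are convex and $G$-Lipschitz, and each $R_l$ is $\lambda$-strongly convex. Take $\gamma\in\mathcal S(0)$ and let $f^*$ minimize $\gamma^\top R$. Then $\sum_f\mu(f)\|f-f^*\|_2^2\le2\mathcal E(\mu)/\lambda$, which gives Assumption 2. On any mixture, the method of Hazan and Kale (2014) has excess risk $O(G^2\{\log(1/\delta)+\log\log m\}/(\lambda m))$ with probability $1-\delta$. A union bound gives Assumption 3.

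### 4.2 Theoretical properties

We begin with a finite-sample bound whose leading constant is one. It holds uniformly near $P$ and does not require a unique least favorable mixture.

**Theorem 2.** *Suppose that Assumptions 1 and 2 hold at $P$, that $u\le1$, and that $N_l\ge m$ for all $N\in\mathcal A$. Let the data be drawn from any $Q$ with $\max_l\chi^2(Q_l\|P_l)\le u^2$. Then, conditionally on $\widehat{\mathcal F}$,*

$$\mathbf E_Q\,\mathcal E^Q(\widehat\mu)\le\min_{N\in\mathcal A}W\big(\mathcal S(9u);\sigma/\sqrt N\big)+C\big(\varepsilon+\sqrt B\,u^{1+\kappa/2}\big).$$

*Here $\mathcal S$, $\sigma$ and $\varepsilon$ are evaluated at $P$.*

For a sequence of procedures with outputs $\mu_n$, define the local risk

$$\underline{\mathfrak R}=\sup_{H>0}\ \liminf_{n\to\infty}\ \sup_{Q:\ \max_l\chi^2(Q_l\|P_l)\le H/n}\sqrt n\ \mathbf E_Q\,\mathcal E^Q(\mu_n).$$

Define $\overline{\mathfrak R}$ in the same way with $\limsup$. Recall that a point of $\mathcal S(0)$ is *exposed* if it is the unique maximizer of some linear function over $\mathcal S(0)$.

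**Theorem 3.** *Suppose that Assumptions 1 and 2 hold and that every $\sigma_l$ is positive. Let $\gamma$ be an exposed point of $\mathcal S(0)$. Every sequence of procedures satisfies $\underline{\mathfrak R}\ge W(\gamma;\sigma/\sqrt\rho)$ in the fixed design, and $\underline{\mathfrak R}\ge W_*(\gamma;\sigma)$ under adaptive sampling.*

The two theorems together give our main result.

**Corollary 1 (efficiency bound).** *Under Assumptions 1–3, GAME satisfies $\overline{\mathfrak R}\le W(\mathcal S(0);\sigma/\sqrt\rho)$ in the fixed design, and $\overline{\mathfrak R}\le W_*(\mathcal S(0);\sigma)$ under adaptive sampling. If $\mathcal S(0)=\{\gamma^*\}$ and every $\sigma_l$ is positive, the optimal local risks in the two designs are exactly*

$$W(\gamma^*;\sigma/\sqrt\rho)\qquad\text{and}\qquad W_*(\gamma^*;\sigma),$$

*and GAME attains them.*

**Remark 1 (uniqueness).** By (1), $\mathcal S(0)$ is the subdifferential at zero of a finite convex function of $x$. Such a function is differentiable almost everywhere. The least favorable mixture is therefore unique after almost every shift of the group losses by constants.

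### 4.3 Comparison to empirical group DRO

In the fixed design, let $R_{n,l}$ be the empirical risk on all $n_l$ observations of group $l$. For fixed $c\in\mathbb R^L$, let $\mu_{n,c}$ minimize $\max_l\{R_{n,l}(\mu)+c_l/\sqrt n\}$ over all models, up to $o(n^{-1/2})$. Empirical group DRO has $c=0$. The adjustment of Sagawa et al. (2020) corresponds to $c_l\propto\rho_l^{-1/2}$.

**Proposition 1.** *Suppose that Assumptions 1 and 2 hold, $\mathcal S(0)=\{\gamma^*\}$, every $\sigma_l$ is positive, and each class $\{\ell_l(f,\cdot):f\in\mathcal F\}$ is $P_l$-Donsker. Then, with $s=\sigma/\sqrt\rho$,*

$$\liminf_{n\to\infty}\sqrt n\ \mathbf E_P\,\mathcal E(\mu_{n,c})\ge w_{\gamma^*}(c).$$

*The right side is strictly larger than $W(\gamma^*;s)$ unless $c$ satisfies (3).*

For two groups, Theorem 1(a) and a direct calculation give

$$W(\gamma^*;s)=\sqrt{s_1^2+s_2^2}\ I(\gamma_1^*),\qquad w_{\gamma^*}(0)=\sqrt{s_1^2+s_2^2}\ I(1/2)\qquad(0<\gamma_1^*<1).$$

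When both groups have positive weight, empirical group DRO can thus be efficient only if the weights are equal. The ratio of the two constants is $3.87$ at $\gamma_1^*=0.05$ and diverges as $\gamma_1^*\to0$. An adjustment based on sample sizes alone cannot repair this, since it has no effect when $n_1=n_2$.

Unequal weights already occur when a constant is fitted under squared loss. For group means $a_1\ne a_2$ and variances $v_1,v_2$, we have $\gamma_1^*=\frac12+\frac{v_1-v_2}{2(a_1-a_2)^2}$ whenever this number lies in $(0,1)$.

## 5 Application of GAME to maximin regression

Suppose that the groups share a covariate distribution, that $|Y|\le1$, and that group $l$ has regression function $f_l$. Let $\mathcal F$ contain all measurable functions into $[-1,1]$. For a baseline $f_0\in\mathcal F$, take the loss $(y-f(x))^2-(y-f_0(x))^2$. The choice $f_0=0$ gives the maximin effect, and a general $f_0$ gives the regret used by GART. We rescale this loss to $[0,1]$ to run GAME and report results on the original scale.

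With $f_\gamma=\sum_l\gamma_lf_l$ and $\|\cdot\|$ the $L_2$ norm of the covariate distribution,

$$\gamma^\top R(f)=\|f-f_\gamma\|^2-\|f_0-f_\gamma\|^2.\tag{8}$$

The optimal predictor $f^*$ is therefore the projection of $f_0$ onto the convex hull of the sources, as in Theorem 1 of Xiong et al. (2023). Only $L$ regressions are needed here. Fit $\widehat f_l\in\mathcal F$ on the first sample, and let $\widehat{\mathcal F}$ contain their mixtures with weights that are multiples of $1/n$.

**Corollary 2.** *Suppose that $f^*=f_{\gamma^*}$ for a unique $\gamma^*\in\Delta_L$, that $n/\log n\le m=o(n)$, and that $\mathbf E_P\max_l\|\widehat f_l-f_l\|^4=o(1/n)$. Suppose also that the variances*

$$\sigma_l^2=\mathrm{Var}_{P_l}\big[\{f_0(X)-f^*(X)\}\{2Y-f_0(X)-f^*(X)\}\big]$$

*are positive. Then the mean of $\widehat\mu$, which is a convex combination of the $\widehat f_l$, attains the efficiency bounds of Corollary 1.*

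**Remark 2 (accurate weights are not enough).** Maximin aggregation (Bühlmann and Meinshausen, 2016) and its bias-corrected versions (Guo, 2024; Wang et al., 2023) aim to estimate $\gamma^*$. Suppose that $\gamma^*$ were known, and write $\sum_l\gamma^*_l\widehat f_l=f^*+e$. With two groups of positive weight, the excess risk of this predictor is at least $2\min(\gamma_1^*,\gamma_2^*)\,|\langle e,f_1-f_2\rangle|$. This is of first order in the error of the learners. GAME lets the weights depart from $\gamma^*$ to offset that error, which then enters only at second order.

## 6 Discussion

Under our assumptions, the leading cost of group robustness comes from balancing $L$ noisy risk estimates. The least favorable mixture sets the price of an error in each group. Guiding the uncertainty set toward that mixture yields an efficient estimator and an optimal sampling design.

The result has limits. When the least favorable mixture is not unique, Theorems 2 and 3 still apply but need not match. Some condition like Assumption 2 is necessary: for $L=1$ we have $W=0$, whereas choosing between two distinct classifiers with tied risks costs order $n^{-1/2}$ locally. Our bound is for unrestricted group distributions. Exact structural knowledge, such as equality of the covariate distributions in Section 5, could lower it.

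Finally, the exact constants are for fixed $L$, and the default list has size exponential in $L$. We have not studied the numerical performance of GAME, or its computation for large $L$.

---

# Supplementary Materials

## A Algorithm details

**Input:** the budget $n$, the preliminary sample size $m$, the set $\mathcal A$, and a learner.

1. With $m$ observations per group, fit the list $\widehat{\mathcal F}$.
2. With $m$ new observations per group, compute $\widehat{\mathcal S}$ in (5) and $\widehat\sigma$.
3. Choose $(\widehat c,\widehat N)$ by (6).
4. With $\widehat N_l$ new observations from each group $l$, return $\widehat\mu$ in (7).

## B Proofs

### B.1 Proof of Theorem 1

(a) We have $\mathbf E\Psi_\gamma(c+s\xi)\ge w_\gamma(c)$, and the difference tends to zero as $c_l\to\infty$ for all $l\notin A$. Hence $W(\gamma;s)=\inf w_\gamma$.

The function $w_\gamma$ is convex, depends only on $(c_l)_{l\in A}$, and is invariant under common shifts. By Jensen's inequality it is at least $\gamma^\top c-\min_{l\in A}c_l$, so it attains its infimum. Let $J_c=\arg\min_{l\in A}(c_l+s_l\xi_l)$, which is almost surely unique. Then $\partial w_\gamma/\partial c_l=\gamma_l-\mathbf P(J_c=l)$, which proves (3).

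For any $J\sim\gamma$,

$$w_\gamma(c)\ge\gamma^\top c-\mathbf E(c_J+s_J\xi_J)=-\mathbf E\,s_J\xi_J .$$

Equality holds when $c$ is a minimizer and $J=J_c$. Replacing $\xi$ by $-\xi$ completes the proof.

(b) An event $E$ of probability $p$ satisfies $\mathbf E\,\xi_l1_E\le I(p)$, with equality for an upper tail of $\xi_l$. With (a), this gives the upper bound.

The lower bound is trivial if $|A|=1$. Otherwise, inspect the indices of $A$ in increasing order. Put $q_l=\sum_{j\ge l}\gamma_j$, and let $J$ be the first $l$ with $\xi_l>\Phi^{-1}(1-\gamma_l/q_l)$. By induction, index $l$ is reached with probability $q_l$, independently of $\xi_l$. Thus $J\sim\gamma$ and

$$\mathbf E\,\xi_l1\{J=l\}=q_l\,I(\gamma_l/q_l)\ge\frac{q_l-\gamma_l}{1-\gamma_l}\,I(\gamma_l).$$

The inequality holds because $q\mapsto qI(\gamma_l/q)$ is concave on $[\gamma_l,1]$, with endpoint values $0$ and $I(\gamma_l)$. The decreasing order gives the same bound with $q_l'=\sum_{j\le l}\gamma_j$. Since $q_l+q_l'-2\gamma_l=1-\gamma_l$, averaging the two couplings gives the lower bound.

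The statement about $W_*$ follows from $\inf_\rho\sum_la_l/\sqrt{\rho_l}=(\sum_la_l^{2/3})^{3/2}$ for $a_l\ge0$.

(c) We have

$$\mathbf E\Psi_{\mathcal S}(c+s\xi)\le\mathbf E\max_{\gamma\in\mathcal S}\gamma^\top(s\xi)+\max_{\gamma\in\mathcal S}\mathbf E\Psi_\gamma(c+s\xi).$$

The function $\mathbf E\Psi_\gamma(c+s\xi)$ is convex in $c$ and affine in $\gamma$. By the minimax theorem, the infimum of the second term over $c$ is $\max_{\gamma\in\mathcal S}W(\gamma;s)$.

For the first term, let $\gamma(\xi)$ be a measurable maximizer and draw $J$ from $\gamma(\xi)$. The law of $J$ is $\mathbf E\gamma(\xi)\in\mathcal S$. By (a), this term is also at most $\max_{\gamma\in\mathcal S}W(\gamma;s)$. ∎

### B.2 Proof of Theorem 2

Put $r=\sqrt B\,u^{1+\kappa/2}$. Note that $L/n\le L/m\le u^2\le u^{3/2}\le r$. For $|g|\le1$, the Cauchy–Schwarz inequality, applied to $g$ and $g^2$, gives

$$|Q_lg-P_lg|\le u\,\mathrm{sd}_{P_l}(g),\qquad|\mathrm{sd}_{Q_l}(g)-\mathrm{sd}_{P_l}(g)|\le\sqrt{3u}.\tag{9}$$

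In particular, $|R^Q_l-R_l|\le u/2$ and $|V^Q-V|\le u/2$. Define the dual function and the value of the list under $Q$ by

$$\bar D(\gamma)=\min_{f\in\widehat{\mathcal F}}\gamma^\top R^Q(f),\qquad\bar V=\max_\gamma\bar D(\gamma)\le V+\varepsilon+u/2.$$

Let $\mathcal M$ be the set of models supported on at most $L$ members of $\widehat{\mathcal F}$. Let $Z_l$ be the mean of $\ell_l^*-Q_l\ell_l^*$ over the third sample from group $l$.

**Step 1: two events.** Let $G_1$ be the event that, for all $l$ and all $f,f'\in\widehat{\mathcal F}$, the pilot means of $\ell_l(f,\cdot)$ and $\ell_l(f,\cdot)\ell_l(f',\cdot)$ are within $u$ of their expectations. Hoeffding's inequality gives $\mathbf P(G_1^c)\le4LK^2e^{-2t}\le C/n$.

Let $G_2$ be the event that, for all $l$, $f\in\widehat{\mathcal F}$ and $\mu\in\mathcal M$, we have $|Z_l|\le u$, $|\widehat R_l(f)-R_l^Q(f)|\le u$, and

$$|\widehat R_l(\mu)-R_l^Q(\mu)-Z_l|\le Cu\,\mathrm{sd}_{Q_l}\{\ell_l(\mu,\cdot)-\ell_l^*\}+Cu^2.\tag{10}$$

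Condition on the pilot sample, which fixes the sizes $\widehat N_l\ge m$. For one $\mu$ and one $l$, Bernstein's inequality gives (10) with probability at least $1-2e^{-t}$. At most $(2nK)^L$ members of $\mathcal M$ have weights that are multiples of $1/n$. Their losses approximate those of all members uniformly to within $L/n\le u^2$. A union bound, with Hoeffding's inequality for the other two conditions, gives $\mathbf P(G_2^c\mid\text{pilot})\le CL(2nK)^Le^{-t}\le C/n$.

**Step 2: localization.** Work on $G_1\cap G_2$ and put $x=\widehat c+Z\in[-u,2u]^L$. Let $\mu^\circ\in\mathcal M$ minimize $\max_l\{R^Q_l(\mu)+x_l\}$ over models on $\widehat{\mathcal F}$.

Each of $\widetilde\mu$, $\widehat\mu$ and $\mu^\circ$ minimizes an objective whose difference from $\max_lR^Q_l$ ranges over an interval of length at most $3u$. Each therefore has $\max_lR_l^Q(\mu)\le\bar V+3u$, and so

$$\mathcal E(\mu)\le\varepsilon+4u,\qquad\mathcal E^Q(\mu)\le\varepsilon+4u.\tag{11}$$

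For $\widetilde\mu$ this uses only $G_1$.

If $\varepsilon>u$, then (11) gives $\mathbf E\mathcal E^Q(\widehat\mu)\le5\varepsilon+C/n$, and the theorem follows. Assume from now on that $\varepsilon\le u$. Assumption 2 and (9)–(11) then give

$$\|\widehat R(\mu)-R^Q(\mu)-Z\|_\infty\le Cr\qquad\text{for }\mu\in\{\widehat\mu,\mu^\circ\}.\tag{12}$$

Let $\gamma^\circ$ maximize $\bar D(\gamma)+\gamma^\top x$. Then $\bar D(\gamma^\circ)\ge\bar V-3u$. Since $|\widetilde D-\bar D|\le u$, we get $\gamma^\circ\in\widehat{\mathcal S}$. On $G_1$ we also have $D-3u/2\le\widetilde D\le D+\varepsilon+3u/2$, which implies

$$\widehat{\mathcal S}\subset\mathcal S(9u).\tag{13}$$

**Step 3: the list is nearly optimal under $Q$.** Put $d_l=(Q_l-P_l)\ell_l^*$, so that $|d_l|\le u/2$. By (9) and Assumption 2, every model with $\mathcal E(\mu)\le2u$ satisfies

$$\|R^Q(\mu)-R(\mu)-d\|_\infty\le Cr.\tag{14}$$

Let $V(d)$ be the value of (1) at $x=d$. A model with $\mathcal E^Q(\mu)\le u^2$ has $\mathcal E(\mu)\le2u$. Applying (14) to it gives $V(d)\le V^Q+Cr$.

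By (4), and by (1) applied to $\widehat{\mathcal F}$, some model $\mu$ on $\widehat{\mathcal F}$ has $\max_l\{R_l(\mu)+d_l\}\le V(d)+\varepsilon$. This model has $\mathcal E(\mu)\le\varepsilon+u\le2u$. A second use of (14) gives

$$\bar V\le V^Q+\varepsilon+Cr.\tag{15}$$

**Step 4: the basic inequality.** For every $l$, we use in turn (12), the definition (7), (12) again, and (1) for the list:

$$\begin{aligned}
R_l^Q(\widehat\mu)+x_l&\le\widehat R_l(\widehat\mu)+\widehat c_l+Cr\\
&\le\max_j\{\widehat R_j(\mu^\circ)+\widehat c_j\}+Cr\\
&\le\max_j\{R^Q_j(\mu^\circ)+x_j\}+Cr\\
&=\bar D(\gamma^\circ)+\gamma^{\circ\top}x+Cr.
\end{aligned}$$

Since $\gamma^\circ\in\widehat{\mathcal S}$ and $\bar D(\gamma^\circ)\le\bar V$, (15) yields

$$\mathcal E^Q(\widehat\mu)\le\Psi_{\widehat{\mathcal S}}(\widehat c+Z)+\varepsilon+Cr\qquad\text{on }G_1\cap G_2.\tag{16}$$

**Step 5: Gaussian approximation.** Fix a pilot sample in $G_1$. The pilot variance of $\ell_l(\widetilde\mu,\cdot)$ is within $3u$ of its $Q_l$-variance. By (9), (11) and Assumption 2, the three numbers $\widehat\sigma_l$, $\sigma_l$ and $\mathrm{sd}_{Q_l}(\ell_l^*)$ differ by at most $C\sqrt B\,u^{\kappa/2}$. Also $\mathbf E\|\xi\|_\infty/\sqrt m\le Cu$. Exchanging one of these vectors of standard deviations for another in $\mathbf E\Psi_{\mathcal S}(c+\sigma\xi/\sqrt N)$ thus costs at most $Cr$, for any $\mathcal S$, $c$ and $N\in\mathcal A$.

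The mean of $N$ independent copies of a centered variable $X$ of variance $v>0$ is within Wasserstein-1 distance $\mathbf E|X|^3/(vN)$ of the centered normal law with variance $v/N$ (Goldstein, 2010). For $|X|\le1$ this distance is at most $1/N$, and the case $v=0$ is trivial. Coupling the independent coordinates of $Z$ separately therefore changes the expectation of $\Psi_{\widehat{\mathcal S}}$ by at most $2L/m\le2r$. By (6) and (13), for every $c\in[0,u]^L$ and $N\in\mathcal A$,

$$\mathbf E\Psi_{\widehat{\mathcal S}}(\widehat c+Z)\le\mathbf E\Psi_{\widehat{\mathcal S}}\Big(\widehat c+\widehat\sigma\xi/\sqrt{\widehat N}\Big)+Cr\le\mathbf E\Psi_{\mathcal S(9u)}\big(c+\sigma\xi/\sqrt N\big)+Cr.\tag{17}$$

It remains to remove the restriction on $c$. Shift an arbitrary $c\in\mathbb R^L$ so that its smallest coordinate is $c_k=0$. Put $c'_l=\min(c_l,u)$ and $y=\sigma\xi/\sqrt N$. For any $\mathcal S$,

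$$\Psi_{\mathcal S}(c'+y)-\Psi_{\mathcal S}(c+y)\le\min_l(c_l+y_l)-\min_l(c'_l+y_l)\le\sum_l(y_k-y_l-u)_+ .$$

Each $y_k-y_l$ is centered Gaussian with variance at most $1/(2m)$. The right side thus has expectation at most $Le^{-t}\le1/n$. So (17) holds for all $c\in\mathbb R^L$.

Finally take expectations in (16), using $\Psi\ge0$ and $\mathcal E^Q\le1$ outside $G_1\cap G_2$. Minimizing over $c$ and $N$ proves the theorem. ∎

### B.3 Proof of Theorem 3

Let $h$ be a direction that exposes $\gamma$, and put

$$g(x)=\max_{\gamma'\in\mathcal S(0)}(\gamma'-\gamma)^\top x\ge0 .$$

For $a\ge0$ we have $g(ah+y)\le2\|y\|_\infty$. As $a\to\infty$ the maximizer tends to $\gamma$, so $g(ah+y)\to0$. Fix $T\ge1$ and $\eta>0$. By dominated convergence there is $x^0$ with $\mathbf E\,g(x^0+T\xi)\le\eta$.

Give $x$ the prior law of $x^0+T\xi$ conditioned on the box $\mathcal B=\{x:\|x-x^0\|_\infty\le b\}$. Take $b$ so large that the box has probability at least $1/2$. Then $\mathbf E\,g(x)\le2\eta$. Below, $O(\cdot)$ and $o(\cdot)$ refer to $n\to\infty$ with $T$, $x^0$ and $b$ fixed. They are uniform over $x\in\mathcal B$ and over procedures.

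**Step 1: a local submodel.** Put $\psi_l=(\ell_l^*-P_l\ell_l^*)/\sigma_l^2$ and

$$dQ_l^x=(1+x_l\psi_l/\sqrt n)\,dP_l .$$

For large $n$ these are probability measures, and $\chi^2(Q^x_l\|P_l)=x_l^2/(n\sigma_l^2)$. They all lie in the neighborhood defining $\underline{\mathfrak R}$ for one fixed $H$. It therefore suffices to bound the Bayes risk from below. We abbreviate the superscript $Q^x$ to $x$.

Since $\mathrm{Cov}_{P_l}(\ell_l^*,\psi_l)=1$, Assumption 2 gives

$$R_l^x(\mu)=R_l(\mu)+x_l/\sqrt n+O\big(n^{-1/2}\mathcal E(\mu)^{\kappa/2}\big).\tag{18}$$

Consider (1) with shifts $x/\sqrt n$. A model within $1/n$ of its infimum has $\mathcal E(\mu)=O(n^{-1/2})$. Its maximizers lie in $\mathcal S(O(n^{-1/2}))$, which converges to $\mathcal S(0)$ in Hausdorff distance. Applying (18) to such a model gives

$$\sqrt n\,(V^x-V)\le\gamma^\top x+g(x)+o(1).$$

Now take any model $\mu$ and put $v_l=\sqrt n\{R_l(\mu)-V\}$. We have $\gamma^\top v\ge0$ because $D(\gamma)=V$. If $\mathcal E(\mu)\le n^{-1/4}$, then (18) gives

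$$\sqrt n\,\mathcal E^x(\mu)+g(x)\ge\max_l(v_l+x_l)-\gamma^\top x-o(1)\ge\Psi_\gamma(-v-x)-o(1).\tag{19}$$

If $\mathcal E(\mu)>n^{-1/4}$, the left side is at least $n^{1/4}-O(1)$. Neither $v$ nor the choice between these cases depends on $x$.

**Step 2: the posterior.** Let $j_i$ be the group of the $i$-th observation $z_i$, and define

$$\widehat\rho_l=\frac1n\sum_i1\{j_i=l\},\qquad U_l=\frac1{\sqrt n}\sum_{i:j_i=l}\psi_l(z_i),\qquad\Lambda_l=\frac1n\sum_{i:j_i=l}\psi_l(z_i)^2 .$$

The sampling rule does not depend on $x$, so it cancels from the posterior. The functions $\psi_l$ are bounded, so the log likelihood ratio is

$$\sum_l\big(x_lU_l-\tfrac12\Lambda_lx_l^2\big)+O(n^{-1/2}).$$

The posterior is therefore within total variation $O(n^{-1/2})$ of $N(\theta,\mathrm{diag}(s^2))$ conditioned on $\mathcal B$, where

$$s_l^{-2}=\Lambda_l+T^{-2},\qquad\theta_l=s_l^2\,(U_l+x_l^0/T^2).$$

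Under $Q^x_l$, the function $\psi_l$ has mean $x_l/(\sigma_l^2\sqrt n)$ and second moment $\sigma_l^{-2}+O(n^{-1/2})$. Subtracting these conditional means from the summands of $U_l$ and $\Lambda_l$ leaves martingales with bounded increments. This gives

$$\mathbf E\big(|U_l|\,\big|\,x\big)\le(1+|x_l|)/\sigma_l^2,\qquad\Lambda_l=\widehat\rho_l/\sigma_l^2+o_P(1).$$

We have $s_l\le T$ and $\mathbf E|x_l|\le|x_l^0|+T$. By Markov's inequality, the event $G=\{\|\theta-x^0\|_\infty\le b/2\}$ has probability at least $1-C_1/b$, where $C_1$ depends on neither $b$ nor $n$.

On $G$, the box contains a cube of half-width $b/2$ around $\theta$. Conditioning on $\mathcal B$ then moves the Gaussian law by at most $\eta_b$ in Wasserstein-1 distance, where $\eta_b\to0$ as $b\to\infty$. So on $G$ the posterior is within Wasserstein-1 distance $\eta_b+o(1)$ of $N(\theta,\mathrm{diag}(s^2))$.

**Step 3: the Bayes risk.** The functional $\nu\mapsto\inf_c\int\Psi_\gamma(c-x)\,d\nu(x)$ is $2$-Lipschitz in that distance. At $\nu=N(\theta,\mathrm{diag}(s^2))$ it equals $W(\gamma;s)$, which is bounded because $s_l\le T$. In both cases of Step 1, on $G$ and for large $n$,

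$$\mathbf E\big[\sqrt n\,\mathcal E^x(\mu_n)+g(x)\,\big|\,\text{data}\big]\ge W(\gamma;s)-2\eta_b-o(1).$$

Here the data include any internal randomness of the procedure. Outside $G$ the left side is nonnegative.

Since $\sigma_l\le1$, we have $s_l\ge\sigma_l(\widehat\rho_l+T^{-2})^{-1/2}-o_P(1)$. Also $\sum_l(\widehat\rho_l+T^{-2})\le1+L/T^2$. Monotonicity, continuity and homogeneity of $W$ give $W(\gamma;s)\ge W_T-o_P(1)$, where

$$W_T=\begin{cases}W\big(\gamma;\sigma/\sqrt{\rho+T^{-2}}\big)&\text{in the fixed design},\\[2pt](1+L/T^2)^{-1/2}\,W_*(\gamma;\sigma)&\text{under adaptive sampling}.\end{cases}$$

Taking expectations yields

$$\underline{\mathfrak R}\ge(1-C_1/b)\,(W_T-2\eta_b)_+-2\eta .$$

Let $b\to\infty$, then $\eta\to0$, and then $T\to\infty$. ∎

### B.4 Proofs of the corollaries and the proposition

**Proof of Corollary 1.** Fix $H$. Assumption 3 gives $u=O(\log n/\sqrt n)$ and $nu^2\to\infty$. For large $n$, Theorem 2 thus applies to every $Q$ in the neighborhood, and $\sqrt n\,u^{1+\kappa/2}\to0$. By the Cauchy–Schwarz inequality,

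$$\mathbf E_Q\,\varepsilon\le(\mathbf E_P\,\varepsilon^2)^{1/2}(1+H/n)^{Lm/2}=o(n^{-1/2}).$$

Take $N\in\mathcal A$ with $N/n\to\rho$. Under adaptive sampling this is possible for every positive $\rho\in\Delta_L$. For each fixed $c$, dominated convergence gives

$$\sqrt n\,W\big(\mathcal S(9u);\sigma/\sqrt N\big)\le\mathbf E\Psi_{\mathcal S(9u)}\big(c+\sigma\xi\sqrt{n/N}\big)\longrightarrow\mathbf E\Psi_{\mathcal S(0)}\big(c+\sigma\xi/\sqrt\rho\big).$$

Take the infimum over $c$, and under adaptive sampling also over $\rho$. This proves the upper bounds. The only point of a singleton is exposed, so Theorem 3 gives the matching lower bounds. ∎

**Proof of Corollary 2.** By (8), $D(\gamma)=-\|f_0-f_\gamma\|^2$, so $\mathcal S(0)=\{\gamma^*\}$. For every model,

$$\sum_f\mu(f)\,\|f-f^*\|^2=\gamma^{*\top}R(\mu)-V\le\mathcal E(\mu).$$

The loss is $4$-Lipschitz in the prediction. Assumption 2 therefore holds with $\ell_l^*=\ell_l(f^*,\cdot)$ and $\kappa=1$.

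Every $\gamma$ is within $L/n$ in $\ell_1$ of a weight vector used in the list. By (8), $\varepsilon\le(\max_l\|\widehat f_l-f_l\|+L/n)^2$, so Assumption 3 holds. Corollary 1 now applies, and replacing $\widehat\mu$ by its mean increases no risk. ∎

**Proof of Proposition 1.** Let $Z_l$ be the sample mean of $\ell_l^*-P_l\ell_l^*$ in group $l$, and put $x=c+\sqrt nZ$. Then $x$ converges in distribution to $c+s\xi$.

The convex hull of a Donsker class is Donsker (van der Vaart and Wellner, 1996, Theorem 2.10.3). Hence $\sup_\mu\|R_n(\mu)-R(\mu)\|_\infty=O_P(n^{-1/2})$. Asymptotic equicontinuity and Assumption 2 also give

$$\sup_{\mu:\ \mathcal E(\mu)\le n^{-1/4}}\|R_n(\mu)-R(\mu)-Z\|_\infty=o_P(n^{-1/2}).$$

Let $\mu^\circ$ be within $1/n$ of the infimum in (1) with shifts $x/\sqrt n$. Both $\mu_{n,c}$ and $\mu^\circ$ have excess risk $O_P(n^{-1/2})$. The maximizers in (1) converge to $\gamma^*$ in probability. Put $v_l=\sqrt n\{R_l(\mu_{n,c})-V\}$. The chain of inequalities in Step 4 of Section B.2 now gives

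$$v_l+x_l\le\gamma^{*\top}x+o_P(1)\qquad\text{for every }l.$$

On the other hand, $\gamma^{*\top}(v+x)\ge\gamma^{*\top}x$. So $v_l+x_l=\gamma^{*\top}x+o_P(1)$ for every $l$ in the support $A$ of $\gamma^*$. It follows that

$$\sqrt n\,\mathcal E(\mu_{n,c})=\max_lv_l\ge\gamma^{*\top}x-\min_{l\in A}x_l-o_P(1).$$

The left side is nonnegative, so Fatou's lemma gives the bound $w_{\gamma^*}(c)$. The last claim is Theorem 1(a). ∎
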